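\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L_\tau}
\newcommand{\tO}{\widetilde O}
\newcommand{\ea}{\epsilon_{\rm act}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\ps}{\pi_\tau^\star}
\newcommand{\ls}{\lambda_\tau^\star}
\newcommand{\dc}{d_{\rm c}}
\newcommand{\dE}{d_{\rm E}}
\newcommand{\hX}{\mathfrak h_{\cX}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Gap}{Gap}
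\DeclareMathOperator{\proj}{proj}

\title{A Short Proof of Last-Iterate Guarantees\\ in Structured Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy trained under safety constraints should meet them when training stops, and not only on
average over training. Tran et al.\ recently proved such last-iterate guarantees for an optimistic
primal-dual method, through a master theorem and its instantiations for linear Constrained MDPs
(CMDPs) and general function approximation. We give a short, self-contained proof of all three
theorems, for the same algorithms and under the same assumptions. One change of measure on
trajectories both absorbs the critic error into the contraction and converts the contraction into
reward and constraint bounds. What remains is a sum of squared bonuses, which one argument
controls for both critics and both sampling modes, using only scalar concentration. The proof also
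gives more. With an exact actor, the episode complexity falls from $\tO(\epsilon^{-6})$ to
$\tO(\epsilon^{-4})$ off-policy, and from $\tO(\epsilon^{-10})$ to $\tO(\epsilon^{-8})$ on-policy.
\end{abstract}

\section{Introduction}

A constrained Markov decision process (CMDP) asks for a policy of high reward whose expected
utilities clear prescribed thresholds \citep{altman}. Primal-dual methods solve such problems on
average, but their iterates may cycle, and only one policy is used once training ends.
Regularising both the policy and the multipliers suppresses the cycling \citep{ding,muller}.

\citet{tran} recently carried this principle to unknown CMDPs with function approximation. They
prove a master bound for an abstract critic, and deduce last-iterate guarantees for linear CMDPs
and for classes of bounded eluder dimension. The deduction treats four cases, since the critic is
linear or general and the data are on- or off-policy. Each case has its own certificate and tuning.
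Together they use self-normalised vector concentration, the matrix Bernstein inequality, two eluder
counting arguments, and a covering theorem of \citet{hanneke}.

Our main idea is to read the potential as a divergence between laws of whole trajectories, and to
keep a term that the earlier proof discards. The Bellman residuals of an optimistic critic add up,
along a trajectory, to a random variable $X\ge0$. The recursion sees only the \emph{difference}
between the means of $X$ under the current policy and under the regularised optimum. A change of
measure bounds this difference by a fraction of the potential plus the second moment of $X$. The
statistical task then reduces to summing squared bonuses. This is the quantity that the elliptical
potential and its eluder analogue control directly.

\textbf{Contributions.}
We make three contributions.

\textit{First}, we prove the master theorem from one telescoping identity and one change of measure.

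\textit{Second}, we derive the four last-iterate guarantees from a single pair of lemmas. An
on-policy batch is treated as an off-policy run with a frozen actor. Matrix concentration,
self-normalised concentration and the covering theorem are no longer needed, and we use no lemma
of \citet{tran}.

\textit{Third}, the proof covers the original parameter choices and shows that their episode budgets
can be divided by $I^2H^6/(\xi^2\epsilon^2)$, up to logarithms. Here $I$ is the number of constraints,
$H$ the horizon, $\xi$ the Slater margin and $\epsilon$ the target accuracy.

Appendix~\ref{app:related} reviews earlier work and attributes the ideas we borrow.
Appendix~\ref{app:discussion} compares the two proofs step by step.

\section{Preliminaries}

The notations $\tO,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors in the horizon,
the numbers of actions and constraints, the complexity measures, the budgets, the covering radii,
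and $1/\xi$, $1/\epsilon$, $1/\delta$. A net of a set is always a subset of it, and function classes
carry the sup norm. We use the standard volume bound: a ball of radius $R$ for a seminorm on
$\R^m$ has a $\gamma$-net of size at most $(1+2R/\gamma)^m$.

\paragraph{Episodic CMDPs.}
The state and action spaces $\cS,\cA$ are finite, and $\cX=\cS\times\cA$. An episode starts at $s_1$
and follows unknown kernels $P_1,\dots,P_H$. At stage $h$ the learner sees a reward and $I\ge1$
utilities in $[0,1]$, with conditional means $r_h(s,a)$ and $u_{i,h}(s,a)$. Write $\E^\pi$ for
expectation over a trajectory of the Markov policy $\pi$, and $V_f^\pi=\E^\pi\sum_hf_h(s_h,a_h)$.
Given $c\in[0,H]^I$, let $\pi^\star$ maximise $V_r^\pi$ subject to $V_u^\pi\ge c$, and set
\[
\Gap(\pi)=\max\Bigl\{0,\ V_r^{\pi^\star}-V_r^\pi,\ \max_i\,(c_i-V_{u_i}^\pi)\Bigr\}\le H.
\]

\begin{assumption}[Slater condition]\label{ass:slater}
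Some policy $\bar\pi$ and some $\xi>0$ satisfy $V_{u_i}^{\bar\pi}\ge c_i+\xi$ for all $i$.
\end{assumption}

\paragraph{Regularised primal-dual formulation.}
For $\tau>0$ and $\lambda\in\Lambda=[0,\lm]^I$, let
\[
\cL(\pi,\lambda)=V_r^\pi+\langle\lambda,V_u^\pi-c\rangle+\tau V^\pi_{-\log\pi}
+\tfrac\tau2\|\lambda\|_2^2 .
\]
Fix a saddle point $(\ps,\ls)$, which exists \citep{muller}. Thus
\begin{equation}\label{eq:saddle}
\cL(\pi,\ls)\le\cL(\ps,\ls)\le\cL(\ps,\lambda)
\qquad\text{for all $\pi$ and all $\lambda\in\Lambda$}.
\end{equation}
We abbreviate
\[
L=\log(e|\cA|),\qquad B=HL,\qquad S=1+I\lm+\tau L,\qquad G_\tau=\sqrt I\,(H+\tau\lm).
\]

\section{Master Algorithm and Analysis}\label{sec:master}

All algorithms and assumptions in Sections~\ref{sec:master}--\ref{sec:general} are those of
\citet{tran}.

\paragraph{Master algorithm.}
The actor is log-linear, $\pi_h^k(a\mid s)\propto\exp\langle\varphi(s,a),\omega_h^k\rangle$, with
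known features $\varphi:\cX\to\R^{d_{\rm a}}$. Start from $\omega^1=0$ and $\lambda_1=0$. For
$k=1,\dots,K-1$, perform the following steps, and then output $\pi^K$.
\begin{enumerate}
\item \emph{On-policy}: replace the dataset by $N$ new episodes of $\pi^k$.
\emph{Off-policy}: add one episode of $\pi^k$ to the dataset.
\item From the dataset, compute action-value estimates $Q_h^k$ of $\pi^k$ for the reward
$z_k=r+\lambda_k^\top u-\tau\log\pi^k$, and an estimate $\widehat u^k$ of $V_u^{\pi^k}$.
\item Fit $\pi_h^{k+1}$ to the ideal update $\widetilde\pi_h^{k+1}\propto\pi_h^k\,e^{\eta Q_h^k}$.
\item Set $\lambda_{k+1}=\proj_\Lambda[\lambda_k-\eta(\widehat u^k-c+\tau\lambda_k)]$.
\end{enumerate}
Progress is measured by the potential
\[
\Phi_k=\KL_k+\tfrac12\|\lambda_k-\ls\|_2^2,\qquad
\KL_k=\E^{\ps}\sum_h\log\frac{\pi^\star_{\tau,h}(a_h\mid s_h)}{\pi_h^k(a_h\mid s_h)} .
\]
Transition probabilities cancel in a likelihood ratio. Hence $\KL_k$ is the Kullback--Leibler
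divergence between the trajectory laws of $\ps$ and $\pi^k$.

\paragraph{Policy-evaluation oracle.}
Put $V_h^k(s)=\sum_a\pi_h^k(a\mid s)Q_h^k(s,a)$ and $V_{H+1}^k=0$. The Bellman residuals and their
sum along a trajectory are
\[
\cE_h^k=Q_h^k-z_{k,h}-P_hV_{h+1}^k,\qquad X_k=\sum_h\cE_h^k(s_h,a_h).
\]

\begin{assumption}[Policy-evaluation oracle]\label{ass:ope}
On an event of probability at least $1-\delta$, for all $k<K$ and all $h,s$:
\begin{enumerate}
\item[(i)] $\cE_h^k\ge0$ pointwise;
\item[(ii)] $V_1^k(s_1)-V_{z_k}^{\pi^k}\le\beta_k$ and
$\|\widehat u^k-V_u^{\pi^k}\|_\infty\le\beta_k$;
\item[(iii)] $\widehat u^k\in[0,H]^I$ and
$\sum_a\pi_h^k(a\mid s)e^{\eta Q_h^k(s,a)}Q_h^k(s,a)^2\le C_k$.
\end{enumerate}
\end{assumption}

\paragraph{Actor oracle.}
The master theorem asks that, at every iteration, stage and state,
\begin{equation}\label{eq:actor}
\KL(\pi^\star_{\tau,h}\,\|\,\pi_h^{k+1})-\KL(\pi^\star_{\tau,h}\,\|\,\widetilde\pi_h^{k+1})
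\le\eta\ea .
\end{equation}
The concrete actor is a least-squares fit of action differences. Write
$\Delta g(s,a,a')=g(s,a)-g(s,a')$ and $\osc g=\|\Delta g\|_\infty$. For a fixed distribution
$\rho_{\rm exp}$ on a coreset of triples $(s,a,a')$, take
\begin{equation}\label{eq:fit}
\omega_h^{k+1}-\omega_h^k\in\operatorname*{arg\,min}_{w}\
\E_{\rho_{\rm exp}}\bigl(\langle\Delta\varphi,w\rangle-\eta\Delta Q_h^k\bigr)^2 .
\end{equation}

\begin{assumption}[Log-linear actor approximation]\label{ass:actor}
Let $G=\E_{\rho_{\rm exp}}[\Delta\varphi\,\Delta\varphi^\top]$. At every triple, $\Delta\varphi$ lies
in the range of $G$ and $\|\Delta\varphi\|_{G^\dagger}\le\kappa_G$. Moreover, for all $k<K$ and $h$,
\[
\inf_{w\in\R^{d_{\rm a}},\ b:\cS\to\R}\ \max_{s,a}\,
\bigl|\langle\varphi(s,a),w\rangle-\eta(Q_h^k(s,a)-b(s))\bigr|\le\eta\epsilon_{\rm bias}.
\]
\end{assumption}

\begin{proposition}[Actor certificate]\label{prop:actor}
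Under Assumption~\ref{ass:actor}, put $\ea=2(\kappa_G+1)\epsilon_{\rm bias}$. Then the fit
\eqref{eq:fit} satisfies $\osc\log(\pi_h^{k+1}/\widetilde\pi_h^{k+1})\le\eta\ea$, and hence
\eqref{eq:actor}.
\end{proposition}

\paragraph{Last-iterate convergence.}
Define the squared critic error
\[
v_k=\E^{\pi^k}[X_k^2]+\|\widehat u^k-V_u^{\pi^k}\|_2^2,
\]
where the critic is held fixed inside the expectation.

\begin{theorem}[Master bound]\label{thm:master}
Suppose that \eqref{eq:actor} holds and $0<\eta\tau\le1$. On the event of
Assumption~\ref{ass:ope}, for all $k<K$,
\begin{equation}\label{eq:step}
\Phi_{k+1}\le(1-\eta\tau)\Phi_k
+\eta\min\Bigl\{(1+I\lm)\beta_k,\ \frac\tau2\Phi_k+\frac{v_k}\tau\Bigr\}
+\frac{\eta^2}2(HC_k+G_\tau^2)+\eta H\ea .
\end{equation}
In particular,
\begin{equation}\label{eq:unrolled}
\Phi_K\le e^{-\eta\tau(K-1)}\Phi_1+\sum_{k=1}^{K-1}(1-\eta\tau)^{K-1-k}
\Bigl[\frac{\eta^2}2(HC_k+G_\tau^2)+\eta(1+I\lm)\beta_k+\eta H\ea\Bigr].
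\end{equation}
If also Assumption~\ref{ass:slater} holds, $\tau\le1$ and $\lm=2B/\xi$, then
$\|\ls\|_1\le B/\xi$ and, for all $i$,
\begin{equation}\label{eq:convert}
V_r^{\pi^\star}-V_r^{\pi^K}\le H\sqrt{2\Phi_K}+\tau H\log|\cA|,\qquad
c_i-V_{u_i}^{\pi^K}\le H\sqrt{2\Phi_K}+\frac{\tau H(1+\tau\log|\cA|)}\xi .
\end{equation}
\end{theorem}

Inequalities \eqref{eq:unrolled} and \eqref{eq:convert} are the master theorem of \citet{tran}, with
$H$ in place of their $H^{3/2}$. Our applications use only the second entry of the minimum in
\eqref{eq:step}, so they need no bound on $\beta_k$.

\section{Last-Iterate Convergence for Linear CMDPs}\label{sec:linear}

\begin{assumption}[Linear CMDP]\label{ass:linear}
For known features $\phi:\cX\to\R^{\dc}$ with $\|\phi\|_2\le1$, we have
$r_h=\langle\phi,\upsilon_{r,h}\rangle$, $u_{i,h}=\langle\phi,\upsilon_{u_i,h}\rangle$ and
$P_h(\cdot\mid x)=\langle\phi(x),\mu_h(\cdot)\rangle$. The vectors $\upsilon_{r,h}$,
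$\upsilon_{u_i,h}$, and the vector of total variations of the $\dc$ signed measures in $\mu_h$,
have Euclidean norm at most $\sqrt{\dc}$.
\end{assumption}

\paragraph{Backward policy evaluation.}
Both critics in this paper treat the components $j\in\{r,u_1,\dots,u_I,\psi\}$ separately, where
$\psi$ stands for entropy. Let $B_{j,h}=H+1-h$ for $j\ne\psi$, and $B_{\psi,h}=(H-h)\log|\cA|$.
Start from $V_{j,H+1}^k=0$ and go through $h=H,\dots,1$.

Fix $(k,j,h)$. Let $(x_t,y_t,s_t')_{t\le n}$ list the stage-$h$ state-action pairs, observations of
component $j$, and next states in the dataset, with $y_t=0$ for $j=\psi$. A \emph{regression} fits a
function $\widehat f$ to the responses $Y_t=y_t+V_{j,h+1}^k(s_t')$ and computes a bonus $b\ge0$. Set
\begin{equation}\label{eq:critic}
Q_{j,h}^k=\clip_{[0,B_{j,h}]}(\widehat f+b)-\mathbf 1_{\{j=\psi\}}\log\pi_h^k,\qquad
V_{j,h}^k(s)=\sum_a\pi_h^k(a\mid s)Q_{j,h}^k(s,a).
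\end{equation}
The critic returns $Q_h^k=Q_{r,h}^k+\lambda_k^\top Q_{u,h}^k+\tau Q_{\psi,h}^k$ and
$\widehat u_i^k=V_{u_i,1}^k(s_1)$. The \emph{linear oracle}, with squared radius
$\alpha=\alpha_{j,h}$, uses
\[
\Sigma_n=\mathrm{Id}+\sum_{t\le n}\phi(x_t)\phi(x_t)^\top,\quad
\widehat\theta=\Sigma_n^{-1}\sum_{t\le n}\phi(x_t)Y_t,\quad
\widehat f=\langle\phi,\widehat\theta\rangle,\quad
b=\sqrt\alpha\,\|\phi\|_{\Sigma_n^{-1}} .
\]

\paragraph{Parameters.}
Fix $\epsilon,\delta\in(0,1)$ and use the actor \eqref{eq:fit}, with $\ea$ as in
Proposition~\ref{prop:actor}. As in \citet{tran}, normalise $\xi\le1$, put $\lm=2B/\xi$, and choose
$\tau\le1$ with
\[
\tau=\Theta\bigl(\min\{1,\max\{\xi\epsilon/B,\ \tau_{\rm act}\}\}\bigr),\qquad
\tau_{\rm act}=(H^2\xi^2\ea/L^2)^{1/3}.
\]
The sampling mode enters through $(M,d_\pi)$, which is $(N,0)$ on-policy and $(K,d_{\rm a})$
off-policy. Let
\[
K_0=\frac{I^2H^8}{\xi^2\tau^2\epsilon^2},\qquad
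L_\epsilon=\log\Bigl(e+\frac{H^4L}{\epsilon^2}+\frac{H^5L^2}{\xi^2\epsilon^2}\Bigr).
\]
We call $(\eta,K,N)$ \emph{admissible for} a complexity $D\ge1$ if
\begin{equation}\label{eq:admissible}
\eta HS\le\tfrac12,\qquad 2L_\epsilon\le\eta\tau(K-1)\le\tO(1),\qquad
K=\widetilde\Omega(K_0),\qquad M=\widetilde\Omega(DK_0).
\end{equation}

\begin{theorem}[Linear-CMDP guarantees]\label{thm:linear}
Let Assumptions~\ref{ass:slater}, \ref{ass:actor} and \ref{ass:linear} hold, and put
$D=\dc(\dc^2+d_\pi)$. In either mode, use parameters admissible for $D$, and the linear oracle
with any $\alpha_{j,h}=\tO(H^2(\dc^2+d_\pi))$ satisfying \eqref{eq:radius}. Then, with probability at
least $1-\delta$,
\begin{equation}\label{eq:gap}
\Gap(\pi^K)\le\tO\Bigl(\epsilon+\frac{H^{5/3}}{\xi^{1/3}}\,\ea^{1/3}\Bigr).
\end{equation}
Such radii and parameters exist with episode counts
\begin{equation}\label{eq:episodes}
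NK=\tO\Bigl(\frac{DI^4H^{16}}{\xi^4\epsilon^4\tau^4}\Bigr)\ \text{ on-policy},\qquad
K=\tO\Bigl(\frac{DI^2H^8}{\xi^2\epsilon^2\tau^2}\Bigr)\ \text{ off-policy}.
\end{equation}
\end{theorem}

\paragraph{Recovering the original statement.}
In all four cases, \citet{tran} take $K=1+\lceil CL_\epsilon/(\eta\tau)\rceil$ for a large constant
$C$, and their stepsize conditions imply $\eta HS\le1/2$. Their budgets are
$K=\widetilde\Theta(K_0)$ on-policy, and
$M=\widetilde\Theta(DK_0\cdot I^2H^6/(\xi^2\epsilon^2))$ in both modes. These choices are admissible.
Their radii also satisfy \eqref{eq:radius}, as the proofs below note. So \eqref{eq:gap} holds for
their tuning, with their episode counts
\[
\tO\Bigl(\frac{DI^6H^{22}}{\xi^6\epsilon^6\tau^4}\Bigr)\ \text{ and }\
\tO\Bigl(\frac{DI^4H^{14}}{\xi^4\epsilon^4\tau^2}\Bigr),\qquad
\frac1\tau=\widetilde\Theta\Bigl(\max\Bigl\{1,\min\Bigl\{\frac H{\xi\epsilon},
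\frac1{(H^2\xi^2\ea)^{1/3}}\Bigr\}\Bigr\}\Bigr).
\]

\section{General Function Approximation}\label{sec:general}

\paragraph{Function classes and complexity.}
The learner is now given classes $\cF_{j,h}$ of functions $\cX\to[0,B_{j,h}]$.

\begin{assumption}[Value closeness]\label{ass:closed}
For every $V:\cS\to[0,H-h]$, we have $r_h+P_hV\in\cF_{r,h}$ and $u_{i,h}+P_hV\in\cF_{u_i,h}$. For
every $V:\cS\to[0,B_{\psi,h}]$, we have $P_hV\in\cF_{\psi,h}$.
\end{assumption}

Given $x_1,x_2,\dots$, write $\|g\|_n^2=\sum_{t\le n}g(x_t)^2$, and let $\cF-\cF$ be the set of
differences of members of $\cF$. A point $x$ is \emph{$\gamma$-independent} of $x_1,\dots,x_n$ if
some $g\in\cF-\cF$ has $\|g\|_n\le\gamma<|g(x)|$. The eluder dimension $\dE(\cF,\gamma)$ is the
greatest length of a sequence in which, for one $\gamma'\ge\gamma$, each point is
$\gamma'$-independent of the earlier ones \citep{russo}.

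Let $\dE(\gamma)=1\vee\max_{j,h}\dE(\cF_{j,h},\gamma)$. For a constant $0<c_0\le1/50$, the
resolutions of \citet{tran} are
\[
\rho=\frac{c_0\tau\xi^2\epsilon^2}{L_\epsilon I^2H^6L^2},\qquad d_0=\dE(\rho),\qquad
q=\frac\rho{\sqrt{d_0}},\qquad\nu=\frac{c_0q^2}B,\qquad\dE=\dE(\nu/24).
\]
For each class $\cF=\cF_{j,h}$, fix a smallest $\nu$-net $\cC$ of $\cF$. Also fix a smallest
$\nu$-net $\cX^\sharp$ of $\cX$ for the pseudometric $\sup_{f\in\cF}|f(x)-f(x')|$. The domain
entropy is $\hX=1\vee\max_{j,h}\log|\cX^\sharp|$.

\paragraph{General optimistic policy evaluation.}
The \emph{general oracle} uses \eqref{eq:critic} with a least-squares fit $\widehat f\in\cF$. As in
\citet{tran}, measurable exact minimisers are assumed to exist. The bonus is their variant of the
sensitivity sampling of \citet{wang}. It takes a squared radius $\alpha\ge Mq^2$, a constant
$C_{\rm s}\ge4$, and a constant $C$ that is large compared with $C_{\rm s}$. Put
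\[
\ell=\log(64M|\cC|^2/\delta_0),\qquad
J=\bigl\lceil C\ell\,[1+\dE(\cF,q)\log(eB/q)\log(eM)]\bigr\rceil,
\]
where $\delta_0=\delta/(3KH(I+2))$. Any larger constant may replace $3$.
\begin{enumerate}
\item For $t\le n$, draw independent $\zeta_t\sim\mathrm{Bernoulli}(p_t)$, where
\[
\sigma_t=\sup_{g\in\cF-\cF}\frac{g(x_t)^2}{\max\{\|g\|_n^2,nq^2\}},\qquad
\bar p_t=\min\{1,C_{\rm s}\ell(\sigma_t+1/n)\},\qquad p_t=\frac1{\lfloor1/\bar p_t\rfloor}.
\]
\item If $\sum_t\zeta_t>J$ or $\sum_t\zeta_t/p_t>2n$, return the diameter of $\cF$ as a constant
bonus.
\item Round $\widehat f$ to $f^\sharp\in\cC$, and each $x_t$ to $x_t^\sharp\in\cX^\sharp$. With
$\|g\|_\sharp^2=\sum_t(\zeta_t/p_t)g(x_t^\sharp)^2$, return
\[
b(x)=\sup_{f,f'\in\widehat\cF}|f(x)-f'(x)|,\qquad
\widehat\cF=\{f\in\cF:\|f-f^\sharp\|_\sharp^2\le7\alpha\}.
\]
\end{enumerate}

\begin{theorem}[General last-iterate guarantees]\label{thm:general}
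Let Assumptions~\ref{ass:slater}, \ref{ass:actor} and \ref{ass:closed} hold, and put
$D=\dE(\dE^2\hX+d_\pi)$. In either mode, use parameters admissible for $D$, and the general
oracle with any radii satisfying \eqref{eq:radius} and
\[
Mq^2\le\alpha_{j,h}\le\tO\bigl(H^2(\dE^2\hX+d_\pi)+Mq^2\bigr).
\]
Then \eqref{eq:gap} holds with probability at least $1-\delta$. Such radii and parameters exist with
the episode counts \eqref{eq:episodes}.
\end{theorem}

As in Section~\ref{sec:linear}, the original tuning and episode counts are a special case.

\section{Conclusion}

The last-iterate guarantees of \citet{tran} follow from a change of measure on trajectories, a union
bound over nets, and a sum of squared widths. The same argument removes a factor $\epsilon^{-2}$
from their episode counts without altering the algorithm. We do not know whether this algorithm can
reach $\tO(\epsilon^{-2})$ episodes.

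\appendix

\section{Related Works}\label{app:related}

\begin{table}[h]
\centering
\caption{Episodes needed for an $\tO(\epsilon)$-optimal and $\tO(\epsilon)$-feasible last iterate
under online exploration, with $\ea=0$. The first two rates are as tabulated by \citet{tran}.}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Episodes & Structured CMDPs\\
\midrule
\citet{muller} & $\tO(\epsilon^{-14})$ & no\\
\citet{zuo} & $\tO(\epsilon^{-6})$ & no\\
\citet{tran}, off-/on-policy & $\tO(\epsilon^{-6})$ / $\tO(\epsilon^{-10})$ & yes\\
This work, off-/on-policy & $\tO(\epsilon^{-4})$ / $\tO(\epsilon^{-8})$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Last-iterate convergence.}
The closest work is \citet{tran}, and we know of no other proof of their theorems. The potential and
its mirror-descent contraction come from \citet{ding} and \citet{muller}. Slater's condition is used
to bound the regularised multiplier by \citet{tran} and \citet{zuo}. \citet{lu} give a different,
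tracking analysis for discounted CMDPs, which counts gradient evaluations rather than episodes of
exploration. \citet{lin} treat exploration with concave utilities, but return a mixture policy.

\paragraph{Fast rates from regularisation.}
In unconstrained problems, entropy regularisation is known to give fast rates \citep{tiapkin}.
\citet{zhao} combine it with optimism to bound regret by squared bonuses, for a policy that
exactly maximises an optimistic regularised objective. We exploit the same phenomenon inside the
primal-dual recursion, where the policy takes only one small step. Our tool,
Lemma~\ref{lem:measure}, is classical. It joins the Donsker--Varadhan inequality to the lower-tail
estimate for nonnegative variables used by \citet{maurer}.

\paragraph{Function approximation.}
Covering the value functions an algorithm can produce follows \citet{jin}. Proposition~\ref{prop:actor}
and the bound on the actor's range are due to \citet{tran} and are reproved here. The former rests
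on the design argument of \citet{lattimore}. \citet{tran} also use monotonicity of widths for general
on-policy critics. The elliptical potential is standard \citep{abbasi}. Inequality \eqref{eq:a} and
the sorting of points into lists follow \citet{russo}. Lemma~\ref{lem:eluder}(ii) is a version of the
sensitivity bounds of \citet{wang} and \citet{kong}, and Lemma~\ref{lem:bonus} follows the strategy
of \citet{wang} and \citet{tran}. Lemma~\ref{lem:eluder}(i) may be folklore. It does not reprove the
theorem of \citet{hanneke}, which concerns a smaller, centred dimension that is not needed here.

\section{Discussion of the Simplifications}\label{app:discussion}

We retain the potential function and the use of nets. We must also analyse the random subsample,
because it is part of the algorithm. The following steps are replaced.

\begin{center}
\small
\begin{tabular}{p{0.47\textwidth}p{0.44\textwidth}}
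\toprule
In \citet{tran} & Here\\
\midrule
Performance difference, stagewise Pinsker and Cauchy--Schwarz
& Lemma~\ref{lem:measure}, which also absorbs the critic error\\[3pt]
Multiplier bound, closed form of the multiplier, and a separate reward comparison
& Inequality \eqref{eq:zero} and the sign of one derivative\\[3pt]
Self-normalised, matrix Bernstein, Bernstein and Azuma inequalities
& Markov's inequality (Lemma~\ref{lem:scalar})\\[3pt]
Two value-class covers, each with its own continuity estimate for entropy
& One multiplicative comparison (Lemma~\ref{lem:confidence})\\[3pt]
Four certificates and four tunings
& Lemma~\ref{lem:widths}\\[3pt]
Hanneke's covering theorem
& A grid on $\dE$ points (Lemma~\ref{lem:eluder}(i))\\[3pt]
Separate eluder counts for sensitivities and widths
& One count for both (Lemma~\ref{lem:eluder}(ii))\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:master}}

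\subsection{Actor projection}

\begin{proof}[Proof of Proposition~\ref{prop:actor}]
Let $\widehat w=\omega_h^{k+1}-\omega_h^k$ and $e_w=\langle\varphi,w\rangle-\eta Q_h^k$.
Assumption~\ref{ass:actor} gives $\inf_w\osc e_w\le2\eta\epsilon_{\rm bias}$. By \eqref{eq:fit},
$\langle\Delta\varphi,w-\widehat w\rangle$ is an orthogonal projection of $\Delta e_w$ in
$L^2(\rho_{\rm exp})$. So $\|w-\widehat w\|_G\le\osc e_w$, and
\[
\osc\log(\pi_h^{k+1}/\widetilde\pi_h^{k+1})=\osc e_{\widehat w}
\le\osc e_w+\kappa_G\|w-\widehat w\|_G\le(1+\kappa_G)\osc e_w .
\]
Take the infimum over $w$. At each state, the log-ratio of two positive decision rules has minimum
at most $0$ and maximum at least $0$. Therefore
\begin{equation}\label{eq:osc}
\|\log(\pi/\pi')\|_\infty\le\osc\log(\pi/\pi'),
\end{equation}
which gives \eqref{eq:actor}.
\end{proof}

\subsection{The master recursion and its conversion}

\begin{lemma}[Change of measure]\label{lem:measure}
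For every function $X\ge0$ of the trajectory and every $t>0$,
\[
\E^{\pi^k}X-\E^{\ps}X\le\frac{\KL_k}t+\frac t2\,\E^{\pi^k}X^2 .
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $-t\,\E^{\ps}X-\KL_k\le\log\E^{\pi^k}e^{-tX}$. Now use $\log y\le y-1$,
and $e^{-x}\le1-x+x^2/2$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
\emph{Recursion.}
For every policy $\pi$, telescoping the definition of the residuals gives
\begin{equation}\label{eq:telescope}
\E^\pi\sum_h\bigl(V_h^k(s_h)-Q_h^k(s_h,a_h)\bigr)=V_1^k(s_1)-V_{z_k}^\pi-\E^\pi X_k .
\end{equation}
The left side vanishes at $\pi=\pi^k$, so $V_1^k(s_1)=V_{z_k}^{\pi^k}+\E^{\pi^k}X_k$.

Since $z_k\ge0$ and $\cE_h^k\ge0$, backward induction gives $Q_h^k\ge0$. The bound
$e^x\le1+x+x^2e^x/2$ for $x\ge0$ then yields
\[
\log\frac{\pi_h^k(a\mid s)}{\widetilde\pi_h^{k+1}(a\mid s)}
=\log\sum_{a'}\pi_h^k(a'\mid s)e^{\eta Q_h^k(s,a')}-\eta Q_h^k(s,a)
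\le\eta\bigl(V_h^k(s)-Q_h^k(s,a)\bigr)+\frac{\eta^2C_k}2 .
\]
Sum this along a trajectory of $\ps$, and use \eqref{eq:actor} and \eqref{eq:telescope}. This gives
the first line below. The second holds because projection onto $\Lambda$ is nonexpansive.
\begin{align*}
\KL_{k+1}-\KL_k&\le\eta\bigl(V_{z_k}^{\pi^k}-V_{z_k}^{\ps}+\E^{\pi^k}X_k-\E^{\ps}X_k\bigr)
+\tfrac12\eta^2HC_k+\eta H\ea,\\
\tfrac12\|\lambda_{k+1}-\ls\|_2^2-\tfrac12\|\lambda_k-\ls\|_2^2
&\le\eta\langle\widehat u^k-c+\tau\lambda_k,\ls-\lambda_k\rangle+\tfrac12\eta^2G_\tau^2 .
\end{align*}
By the definition of $\cL$,
\begin{align*}
V_{z_k}^{\pi^k}-V_{z_k}^{\ps}&=\cL(\pi^k,\lambda_k)-\cL(\ps,\lambda_k)-\tau\KL_k,\\
\langle V_u^{\pi^k}-c+\tau\lambda_k,\ls-\lambda_k\rangle
&=\cL(\pi^k,\ls)-\cL(\pi^k,\lambda_k)-\tfrac\tau2\|\lambda_k-\ls\|_2^2 .
\end{align*}
By \eqref{eq:saddle}, these two quantities sum to at most $-\tau\Phi_k$. Hence \eqref{eq:step} holds
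with the minimum replaced by
\[
e_k=\E^{\pi^k}X_k-\E^{\ps}X_k+\langle\widehat u^k-V_u^{\pi^k},\ls-\lambda_k\rangle .
\]
As $X_k\ge0$ and $\E^{\pi^k}X_k\le\beta_k$, we have $e_k\le(1+I\lm)\beta_k$. Lemma~\ref{lem:measure}
with $t=2/\tau$, together with $\langle x,y\rangle\le\|x\|_2^2/\tau+\tau\|y\|_2^2/4$, gives
$e_k\le\tau\Phi_k/2+v_k/\tau$. This proves \eqref{eq:step}, and iterating gives \eqref{eq:unrolled}.

\emph{Conversion.}
Take $\lambda=0$ in \eqref{eq:saddle}. Entropy values lie in $[0,H\log|\cA|]$, so every $\pi$
satisfies
\begin{equation}\label{eq:zero}
V_r^\pi+\langle\ls,V_u^\pi-c\rangle\le V_r^{\ps}+\tau H\log|\cA| .
\end{equation}
With $\pi=\pi^\star$, this gives $V_r^{\pi^\star}-V_r^{\ps}\le\tau H\log|\cA|$. With $\pi=\bar\pi$, it
gives
\[
\|\ls\|_1\le H(1+\tau\log|\cA|)/\xi\le B/\xi<\lm .
\]
So each coordinate of $\ls$ can be increased within $\Lambda$. As $\ls$ minimises $\cL(\ps,\cdot)$,
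each partial derivative there is nonnegative, that is,
$c_i-V_{u_i}^{\ps}\le\tau\lambda^\star_{\tau,i}$.

Finally, for $f\in\{r,u_1,\dots,u_I\}$, apply Lemma~\ref{lem:measure} to
$X=H-\sum_hf_h(s_h,a_h)\in[0,H]$ and optimise over $t$. This gives
$V_f^{\ps}-V_f^{\pi^K}\le H\sqrt{2\Phi_K}$, and \eqref{eq:convert} follows.
\end{proof}

\section{Proofs for Section~\ref{sec:linear}}

The first two subsections apply to any critic of the form \eqref{eq:critic}. They are reused
unchanged for general classes.

A \emph{stream} is the whole run in the off-policy mode. In the on-policy mode, it is one batch,
considered conditionally on the history before it. There are fewer than $K$ streams, each has at
most $M$ episodes, and every regression uses an initial segment of one stream.

The \emph{target} $f^\star$ of a regression is $r_h+P_hV$, $u_{i,h}+P_hV$ or $P_hV$, according to
$j$, where $V=V_{j,h+1}^k$. By \eqref{eq:critic}, both $Y_t$ and $f^\star$ take values in
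$[0,B_{j,h}]$. If $B_{j,h}=0$, the clipped estimate equals $f^\star$ whatever the radius, so we
ignore such pairs $(j,h)$.

\subsection{Technical lemmas for uniform confidence}

\begin{lemma}[Scalar concentration]\label{lem:scalar}
Let $(\mathcal G_t)$ be a filtration and $R>0$. Let $Y_t\in[0,R]$ be $\mathcal G_{t+1}$-measurable,
let $m_t=\E[Y_t\mid\mathcal G_t]$, and let $g_t$ be bounded and $\mathcal G_t$-measurable. For fixed
$n$ and $\ell>0$, each of the following holds with probability at least $1-e^{-\ell}$, with sums over
$t\le n$:
\begin{align}
\textstyle\sum g_t(Y_t-m_t)&\le\textstyle\frac14\sum g_t^2+\frac12R^2\ell,\label{eq:a}\\
\textstyle\sum Y_t&\le\textstyle(e-1)\sum m_t+R\ell,\label{eq:b}\\
\textstyle\sum m_t&\le\textstyle2\sum Y_t+2R\ell.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
For bounded $\mathcal G_{t+1}$-measurable $Z_t$, the product
$\prod_te^{Z_t}/\E[e^{Z_t}\mid\mathcal G_t]$ has mean one. By Markov's inequality,
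$\sum Z_t\le\sum\log\E[e^{Z_t}\mid\mathcal G_t]+\ell$ with probability at least $1-e^{-\ell}$.
For \eqref{eq:a}, take $Z_t=2g_t(Y_t-m_t)/R^2$. Hoeffding's lemma bounds the $t$-th logarithm by
$g_t^2/(2R^2)$. For \eqref{eq:b} and \eqref{eq:c}, take $Z_t=\pm Y_t/R$, and use
$e^{\pm y}\le1+(e^{\pm1}-1)y$ on $[0,1]$ and $1-e^{-1}\ge1/2$.
\end{proof}

\begin{lemma}[Uniform confidence]\label{lem:confidence}
Let Assumption~\ref{ass:actor} hold, let $\eta\tau\le1$, and fix $\nu>0$ and $U\ge B$. For each
$(j,h)$, suppose that all fits and targets lie in a deterministic class $\cF_{j,h}$ of diameter at
most $U$, and all bonuses lie in a deterministic class $\cW_{j,h}$. Suppose these classes have
$\nu$-nets of sizes at most $n_\cF$ and $n_\cW$. With $R_{\rm act}=(HS+\ea)/\tau$, let
\begin{equation}\label{eq:radius}
\alpha_{j,h}\ge2B_{j,h}^2\Gamma+36MU\nu,\qquad
\Gamma=\log\frac{Mn_\cF^3n_\cW}{\delta_0}+d_\pi\log\Bigl(1+\frac{4BR_{\rm act}}\nu\Bigr),
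\end{equation}
where $\delta_0=\delta/(3KH(I+2))$. Then, with probability at least $1-\delta/3$, the error
$g=\widehat f-f^\star$ of every regression satisfies
\begin{equation}\label{eq:offset}
\sum_{t\le n}g(x_t)\bigl(Y_t-f^\star(x_t)\bigr)\le\tfrac14\|g\|_n^2+\tfrac14\alpha_{j,h}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a stream and $(j,h)$, and put $\nu'=\nu/(2B)$.

\emph{Actors.}
On-policy, the actor is fixed throughout the stream. Off-policy, note that $Q_h^k+\tau\log\pi_h^k$
takes values in $[0,HS]$. So, at every stage, Proposition~\ref{prop:actor} gives
\[
\osc\log\pi_h^{k+1}\le(1-\eta\tau)\osc\log\pi_h^k+\eta(HS+\ea).
\]
Hence all actor parameters lie in the ball of radius $R_{\rm act}$ for the seminorm
$\omega\mapsto\osc\langle\varphi,\omega\rangle$. By \eqref{eq:osc}, in either mode each rule $\pi$
that occurs can be rounded to one of at most $(1+4BR_{\rm act}/\nu)^{d_\pi}$ fixed rules $\pi'$ with
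$|\log(\pi/\pi')|\le\nu'$.

\emph{Values.}
For $h<H$, formula \eqref{eq:critic} builds $Q=Q_{j,h+1}^k\ge0$ and $V=V_{j,h+1}^k\in[0,B]$ from a
rule, a fit and a bonus. Round all three to their nets, and let $Q',V'$ be the results. Then
$e^{-\nu'}\pi\le\pi'$ and $Q\le Q'+2\nu+\nu'$, so
\[
e^{-\nu'}V\le V'+2\nu+\nu',\qquad\text{whence}\qquad V-V'\le(B+1)\nu'+2\nu\le3\nu .
\]
By symmetry $\|V-V'\|_\infty\le3\nu$. For $h=H$, take $V'=V=0$.

\emph{Union bound.}
Round $\widehat f$ and $f^\star$ as well, obtaining $g'$ with $\|g-g'\|_\infty\le2\nu$. There are at
most $\delta_0e^\Gamma$ triples $(n,g',V')$. For each, apply \eqref{eq:a} to the responses
$y_t+V'(s_t')\in[0,B_{j,h}]$, with $g_t=g'(x_t)$, $\ell=\Gamma$, and $\mathcal G_t$ the history up to
and including $x_t$. All these bounds hold with probability at least $1-\delta_0$.

Rounding changes the noise $Y_t-f^\star(x_t)$ by at most $6\nu$. The noise, $g$ and $g'$ are bounded
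by $U$ in absolute value. So rounding changes each term
$g(x_t)(Y_t-f^\star(x_t))-g(x_t)^2/4$ by at most $9U\nu$. The sum of these terms is therefore at most
$B_{j,h}^2\Gamma/2+9MU\nu\le\alpha_{j,h}/4$. Finish with a union bound over streams and $(j,h)$.
\end{proof}

\subsection{From squared widths to the final rate}

\begin{lemma}[Squared widths suffice]\label{lem:widths}
Let Assumptions~\ref{ass:slater} and \ref{ass:actor} hold, with admissible parameters. Suppose that
for each stream and $(j,h)$ there are functions
$\sqrt{\alpha_{j,h}}\ge w_0\ge w_1\ge\dots\ge0$ on $\cX$, with $w_t$ determined by $x_1,\dots,x_t$,
such that always
\begin{equation}\label{eq:squares}
\alpha_{j,h}+\sum_tw_{t-1}(x_t)^2\le\tO(MH^2/K_0).
\end{equation}
Suppose also that, with probability at least $1-2\delta/3$, every regression satisfies
\begin{equation}\label{eq:sandwich}
|\widehat f-f^\star|\le b\le w_n .
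\end{equation}
Then \eqref{eq:gap} holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
\emph{Critic error.}
Apply \eqref{eq:c} to $w_{t-1}(x_t)^2\in[0,\alpha_{j,h}]$, conditioning on the history before
episode $t$, with $\ell=\log(1/\delta_0)$. Let $\pi_{(t)}$ be the policy of that episode. With
probability at least $1-\delta/3$, every stream and $(j,h)$ satisfy
\[
\sum_t\E^{\pi_{(t)}}w_{t-1}(s_h,a_h)^2\le\tO(MH^2/K_0).
\]
Work on this event and on \eqref{eq:sandwich}. The component residual
$\cE_{j,h}^k=\clip_{[0,B_{j,h}]}(\widehat f+b)-f^\star$ lies in $[0,2w_n]$. Off-policy, $n=k$ and
$w_k\le w_{k-1}$. On-policy, $n=M$ and $w_M^2\le M^{-1}\sum_tw_{t-1}^2$. In both modes, therefore,
\[
\sum_{k<K}\E^{\pi^k}\cE_{j,h}^k(s_h,a_h)^2\le\tO(KH^2/K_0).
\]
The residual $\cE_h^k=\cE_{r,h}^k+\lambda_k^\top\cE_{u,h}^k+\tau\cE_{\psi,h}^k$ is nonnegative, which
is Assumption~\ref{ass:ope}(i). Let $\overline X_k\ge X_k$ be obtained from $X_k$ by replacing each
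$\lambda_{k,i}$ with $\lm\ge1$. Telescoping as in \eqref{eq:telescope} gives
$\widehat u_i^k-V_{u_i}^{\pi^k}=\E^{\pi^k}\sum_h\cE_{u_i,h}^k$. Hence
$\|\widehat u^k-V_u^{\pi^k}\|_1\le\E^{\pi^k}\overline X_k$ and
$v_k\le2\,\E^{\pi^k}\overline X_k^2$. The weights of the residuals in $\overline X_k$ total at most
$HS$, so Cauchy--Schwarz gives
\[
\sum_{k<K}v_k\le\tO(KH^4S^2/K_0).
\]

\emph{Boundedness.}
Clipping gives $\widehat u^k\in[0,H]^I$. Fix $(k,h,s)$, draw $a$ from $p=\pi_h^k(\cdot\mid s)$, and
put $Z=Q_h^k(s,a)/(HS)$. By \eqref{eq:critic},
\[
0\le Z\le1+\frac\tau{HS}\log\frac1{|\cA|p(a)} .
\]
Since $\E[1/(|\cA|p(a))]=1$ and $\tau\le HS$, Jensen's inequality gives $\E e^Z\le e$. Also
$\eta HS\le1/2$ and $Z^2e^{Z/2}\le16e^{Z-2}$. So Assumption~\ref{ass:ope}(iii) holds with
$C_k=6H^2S^2$.

\emph{Tuning.}
We have $G_\tau\le2S$, $S=\tO(IH/\xi)$, and
$\Phi_1\le H\log|\cA|+B^2/(2\xi^2)\le2B^2/\xi^2$. Iterate \eqref{eq:step} with the second entry of
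the minimum, so that the contraction factor is $1-\eta\tau/2$:
\[
\Phi_K\le e^{-\eta\tau(K-1)/2}\Phi_1+\frac\eta\tau\sum_{k<K}v_k+\frac{10\eta H^3S^2}\tau
+\frac{2H\ea}\tau .
\]
By \eqref{eq:admissible}, the first term is at most $2\epsilon^2/H^3$. Since $\eta=\tO(1/(\tau K))$
and $K=\widetilde\Omega(K_0)$, the next two are $\tO(H^4S^2/(\tau^2K_0))=\tO(\epsilon^2/H^2)$. Now
\eqref{eq:convert} gives
\[
\Gap(\pi^K)\le\tO(\epsilon)+2\sqrt{H^3\ea/\tau}+\tau B/\xi .
\]
Let $F=\tau_{\rm act}B/\xi=(H^5L\ea/\xi)^{1/3}$, so that $H^4\ea=\tau_{\rm act}F^2$. If
$\tau_{\rm act}\le1$, then $\tau=\Theta(\max\{\xi\epsilon/B,\tau_{\rm act}\})$, and the last two
terms are $O(\epsilon+F)$. Otherwise $\Gap(\pi^K)\le H\le F$. Either way \eqref{eq:gap} holds.
\end{proof}

\subsection{Analysis of the linear oracle}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Nets.}
Assumption~\ref{ass:linear} gives $f^\star=\langle\phi,\theta\rangle$ with
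$\|\theta\|_2\le B_{j,h}\sqrt{\dc}$. Also $\|\widehat\theta\|_2\le MB$. Apply
Lemma~\ref{lem:confidence} with $U=2B(M+\dc)$, $\nu=1/(MU)$ and
\[
\cF_{j,h}=\{\langle\phi,\theta'\rangle:\|\theta'\|_2\le U/2\},\qquad
\cW_{j,h}=\{\sqrt{\alpha_{j,h}}\,\|A\phi\|_2:A\in\R^{\dc\times\dc},\ \|A\|_{\rm op}\le1\}.
\]
Take $n_\cF=(1+U/\nu)^{\dc}$ and $n_\cW=(1+2\max_{j,h}\sqrt{\alpha_{j,h}}/\nu)^{\dc^2}$. Then
$\Gamma\ge\dc$, and $\Gamma$ is at most $\dc^2+d_\pi$ times a logarithm. The radii occur in $\Gamma$
only inside that logarithm. So \eqref{eq:radius} holds for $\alpha_{j,h}$ equal to a large constant
times $(\dc^2+d_\pi)\iota$, multiplied by $H^2$ for $j\ne\psi$ and by $B^2$ for $j=\psi$, where
$\iota$ is a logarithm of the problem parameters and budgets. This is the choice of \citet{tran}.

\emph{Confidence.}
Let $\vartheta=\widehat\theta-\theta$. The normal equations read
$\Sigma_n\vartheta=\sum_t\phi(x_t)(Y_t-f^\star(x_t))-\theta$. Pair them with $\vartheta$ and use
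\eqref{eq:offset} and $\|\theta\|_2^2\le\alpha/2$:
\[
\|\vartheta\|_{\Sigma_n}^2
\le\tfrac14\|g\|_n^2+\tfrac14\alpha+\tfrac14\|\vartheta\|_2^2+\|\theta\|_2^2
\le\tfrac14\|\vartheta\|_{\Sigma_n}^2+\tfrac34\alpha .
\]
So $\|\vartheta\|_{\Sigma_n}^2\le\alpha$, and Cauchy--Schwarz gives \eqref{eq:sandwich} with
$w_t=\sqrt\alpha\,\|\phi\|_{\Sigma_t^{-1}}$.

\emph{Widths.}
We have $\det\Sigma_t/\det\Sigma_{t-1}=1+w_{t-1}(x_t)^2/\alpha$, and $y\le2\log(1+y)$ on $[0,1]$.
Hence
\[
\sum_tw_{t-1}(x_t)^2\le2\alpha\dc\log(1+M)=\tO(H^2D).
\]
As $M=\widetilde\Omega(DK_0)$, condition \eqref{eq:squares} holds, and Lemma~\ref{lem:widths} gives
\eqref{eq:gap}.

\emph{Sample count.}
Take $\eta=2L_\epsilon/(\tau(K-1))$. The condition $\eta HS\le1/2$ then reads
$K-1\ge4L_\epsilon HS/\tau$, and the right side is $\tO(K_0)$. So \eqref{eq:admissible} can be met
with $K=\tO(K_0)$ and $N=\tO(DK_0)$ on-policy, and with $K=\tO(DK_0)$ off-policy. This is
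\eqref{eq:episodes}.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}

\subsection{Two consequences of bounded eluder dimension}

\begin{lemma}[Nets and sensitivities]\label{lem:eluder}
Let $\cF$ take values in $[0,B]$, let $0<\gamma\le B$, and put $d=\dE(\cF,\gamma)$.
\begin{enumerate}
\item[(i)] $\cF$ has a $\gamma$-net of size at most $(1+B\sqrt d/\gamma)^d$.
\item[(ii)] For all $x_1,\dots,x_n\in\cX$ and $g_1,\dots,g_n\in\cF-\cF$,
\[
\sum_{t:\,|g_t(x_t)|>\gamma}\frac{g_t(x_t)^2}{\|g_t\|_t^2}
\le1+5d\,\lceil\log_2(B/\gamma)\rceil\log n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose points, each $\gamma$-independent of the earlier ones, until this is impossible. We
obtain $m\le d$ points such that $\|f-f'\|_m\le\gamma$ implies $\|f-f'\|_\infty\le\gamma$ for
$f,f'\in\cF$. If $m=0$, one function is a net. Otherwise cut $[0,B]^m$ into cubes of side
$\gamma/\sqrt d$, and keep one function for each cube that contains some
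$(f(x_1),\dots,f(x_m))$.

(ii) Fix $y\in(0,1)$ and $\gamma'=2^i\gamma$ with $i\ge0$. Consider the indices $t$ with
$\gamma'<|g_t(x_t)|\le2\gamma'$ whose summand exceeds $y$. They satisfy
$\|g_t\|_t^2\le4\gamma'^2/y$. Start with $\lceil4/y\rceil\le5/y$ empty lists. In order of $t$, append
$x_t$ to a list on which the sum of $g_t^2$ is smallest. That sum is at most $\gamma'^2$, so $x_t$ is
$\gamma'$-independent of the list. Thus no list receives more than $d$ points.

Summing over $i$, at most $5d\lceil\log_2(B/\gamma)\rceil/y$ summands exceed $y$. All summands are at
most $1$. Integrate this count over $y\in[1/n,1]$, and the trivial count $n$ over $[0,1/n]$.
\end{proof}

\subsection{Stable optimistic policy evaluation}

\begin{lemma}[Sampled confidence set]\label{lem:bonus}
Fix the data, the fit $\widehat f$, and $\alpha\ge Mq^2$. With probability at least $1-\delta_0$, the
bonus routine reaches its third step, and
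\[
\{f\in\cF:\|f-\widehat f\|_n\le\sqrt\alpha\}\subseteq\widehat\cF
\subseteq\{f\in\cF:\|f-\widehat f\|_n\le6\sqrt\alpha\}.
\]
\end{lemma}

\begin{proof}
We apply \eqref{eq:b} and \eqref{eq:c} a total of $2|\cC|+2$ times, with the $\ell$ of
Section~\ref{sec:general}. The total failure probability is at most $\delta_0$. In each application we
use only the indices with $p_t<1$, for which $p_t\ge4\ell(\sigma_t+1/n)$. The other terms are
deterministic, and adding them preserves both inequalities.

\emph{The two checks.}
A function with $|g(x_t)|\le q$ contributes at most $1/n$ to the supremum defining $\sigma_t$.
Since $\|g\|_n\ge\|g\|_t$, Lemma~\ref{lem:eluder}(ii) gives
$\sum_t\sigma_t\le2+5\dE(\cF,q)\lceil\log_2(B/q)\rceil\log n$. As $p_t\le2\bar p_t$, inequality
\eqref{eq:b}, with $R=1$ and $R=n/(4\ell)$ respectively, gives
\[
\sum_t\zeta_t\le4C_{\rm s}\ell\Bigl(1+\sum_t\sigma_t\Bigr)+\ell\le J,\qquad
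\sum_t\frac{\zeta_t}{p_t}\le(e-1)n+\frac n4\le2n .
\]

\emph{Distances on the net.}
For $f'\in\cC$, put $g=f'-f^\sharp$, $T=\max\{\|g\|_n^2,\alpha\}$ and
$\|g\|_\zeta^2=\sum_t(\zeta_t/p_t)g(x_t)^2$. Since $g(x_t)^2\le\sigma_tT$, each random summand is at
most $T/(4\ell)$. So \eqref{eq:b} and \eqref{eq:c} give $\|g\|_\zeta^2\le2T$ and
$\|g\|_n^2\le2\|g\|_\zeta^2+T/2$. Hence
\begin{equation}\label{eq:norms}
\|g\|_\zeta\le\sqrt2\max\{\|g\|_n,\sqrt\alpha\},\qquad
\|g\|_n\le\max\{2\|g\|_\zeta,\sqrt\alpha\}.
\end{equation}

\emph{Rounding.}
Given $f\in\cF$, take $f'\in\cC$ within $\nu$ of it and $g=f'-f^\sharp$. By the triangle inequality,
\[
\bigl|\|f-f^\sharp\|_\sharp-\|g\|_\zeta\bigr|\le3\nu\sqrt{2n},\qquad
\bigl|\|f-\widehat f\|_n-\|g\|_n\bigr|\le2\nu\sqrt n .
\]
Both errors are at most $\sqrt\alpha/10$, because $\nu\le q/50$. Now use \eqref{eq:norms}. If
$\|f-\widehat f\|_n\le\sqrt\alpha$, then
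$\|f-f^\sharp\|_\sharp\le(1.1\sqrt2+0.1)\sqrt\alpha\le\sqrt{7\alpha}$. If
$\|f-f^\sharp\|_\sharp\le\sqrt{7\alpha}$, then
$\|f-\widehat f\|_n\le(2\sqrt7+0.3)\sqrt\alpha\le6\sqrt\alpha$.
\end{proof}

\subsection{Proof of the full last-iterate guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Nets.}
Lemma~\ref{lem:eluder}(i) gives $\log|\cC|=\tO(\dE)$, and hence $J=\tO(\dE^2)$. Apart from the
constant returned in the second step, a bonus is determined by $f^\sharp$ and at most $J$ points of
$\cX^\sharp$, each with an integer weight at most $2M$. So there are at most
$1+|\cC|(1+2Me^{\hX})^J$ possible bonuses for each $(j,h)$.

Lemma~\ref{lem:confidence} therefore applies with $U=B$, the $\nu$ of Section~\ref{sec:general}, and
$\Gamma=\tO(\dE^2\hX+d_\pi)$. Here $MU\nu=c_0Mq^2$. So any large constant multiple of
$(B_{j,h}\vee1)^2\Gamma+Mq^2$ is a valid squared radius. The radii of \citet{tran} have this form,
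with a sum of log-covering numbers that is at least a constant multiple of the $\Gamma$ obtained from
smallest nets.

\emph{Confidence.}
By Assumption~\ref{ass:closed}, $f^\star$ competes in the least-squares problem. Hence
$g=\widehat f-f^\star$ satisfies $\|g\|_n^2\le2\sum_tg(x_t)(Y_t-f^\star(x_t))$, and
\eqref{eq:offset} gives $\|g\|_n^2\le\alpha$. With probability at least $1-\delta/3$, the conclusion
of Lemma~\ref{lem:bonus} holds for every regression. On both events, $\widehat f$ and $f^\star$ lie in
$\widehat\cF$, and \eqref{eq:sandwich} holds with
\[
w_t(x)=\sup\{|g'(x)|:g'\in\cF-\cF,\ \|g'\|_t^2\le144\alpha\}\le B_{j,h}\le\sqrt\alpha .
\]

\emph{Widths.}
Every $g'$ in the supremum defining $w_{t-1}(x_t)$ has $\|g'\|_t^2\le145\alpha$. Apply
Lemma~\ref{lem:eluder}(ii) with $\gamma=\rho$, and use $d_0\le\dE$ and $d_0q^2=\rho^2$:
\[
\alpha+\sum_tw_{t-1}(x_t)^2\le M\rho^2+\tO(d_0\alpha)=\tO(H^2D+M\rho^2).
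\]
Since $M=\widetilde\Omega(DK_0)$ and $\rho^2\le H^2/K_0$, this is \eqref{eq:squares}.
Lemma~\ref{lem:widths} gives \eqref{eq:gap}. The sample count is the same as in the proof of
Theorem~\ref{thm:linear}.
\end{proof}

\end{document}
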